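# A Short Proof of the Decomposition Theorem for Maximum Weight Matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang and Kavitha showed that in a general graph with edge weights in $\{1,\dots,W\}$, a maximum weight matching and an integral optimal dual solution can be obtained from $W$ maximum cardinality matching problems. They deduced the total dual integrality of Edmonds' system and a decomposition theorem. We give a short proof of these results, with the same running times. Our only dual operation is to add 1 to the potentials of a set of vertices. The odd sets are defined from the potentials, as components of threshold graphs, so no case analysis is needed to keep the dual solution feasible, integral, or laminar. Optimality follows from one counting identity. A similar count handles bipartite capacitated $b$-matching.

## 1. Introduction

Let $G=(V,E)$ be a simple graph with $n$ vertices, none of them isolated, $m$ edges, and weights $w:E\to\{1,\dots,W\}$. A *matching* is a set of pairwise disjoint edges, and we want one of largest total weight. When $W$ is small, it pays to reduce this problem to its unweighted version.

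Kao et al. [12] reduced the bipartite case to $W$ maximum cardinality matching problems, and Huang and Kavitha [10] did the same for general graphs. Pettie [15] derived the reduction more simply from an algorithm of Gabow [6]. His proof is the simplest earlier one that we know, but its dual solution is only half-integral.

Huang and Kavitha [11] then proved a stronger result. Their algorithm also returns an *integral* optimal dual solution whose odd sets form a laminar family, which reproves a theorem of Cunningham and Marsh [1]. It also shows that the optimum equals $|M_1|+\dots+|M_W|$, where $M_i$ is a suitable maximum weight matching for the weights $w-(W-i)$. These are Theorems 1–3 of [11], and we prove them in full under the same numbers.

Both [15] and [11] maintain a matching, vertex duals, nested blossoms, and blossom duals. They adjust these according to whether a node is even, odd, or unreachable, and verify that feasibility and complementary slackness survive. For integrality, [11] adds temporary "pseudo-blossoms," and its induction carries seven conditions. Two choices remove this bookkeeping.

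- **The odd sets are functions of the vertex potentials.** They are the components of the graphs $\{uv: w(uv)-y_u-y_v\ge t\}$ for $t\ge1$. We therefore need no rules for updating their dual values, and no invariant about feasibility or tight blossom edges.
- **Potentials rise on a set whose removal leaves only factor-critical components.** There are then no unreachable nodes, which are the source of both the half-integers and the pseudo-blossoms.

With these choices, an iteration shifts the threshold graphs down one level on one part of $V$ and up one level on the rest. Correctness, integrality, and the decomposition theorem all follow from this observation.

The ingredients have precedents. Raising all weights one unit at a time is the scheme of [6, 10, 11, 12]. Cygan et al. [2] recovered blossoms as components of threshold graphs. They did so for perfect matchings, from algebraically computed potentials, and their proof rests on the existence of a specially structured optimal dual. We take this description as a definition and prove optimality from it. The sets in the second item are the classical maximal barriers (see Lovász and Plummer [13]), and Proposition 2(3) is the usual expansion of blossoms.

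We assume no result on weighted matching. Apart from the cardinality subroutine, our only tool for general graphs is Edmonds' unweighted search, which the earlier proofs also use.

## 2. Maximum weight matching in general graphs

Let $\Omega$ be the family of odd subsets of $V$ with at least three elements. Edmonds' linear program [4] maximizes $\sum_e w(e)x_e$ subject to

$$x\ge0,\qquad \sum_{e\ni v}x_e\le1\quad(v\in V),\qquad \sum_{e\subseteq B}x_e\le\frac{|B|-1}{2}\quad(B\in\Omega).$$

Write $y(V)=\sum_v y_v$. The dual program minimizes $y(V)+\sum_{B\in\Omega}z_B(|B|-1)/2$ subject to

$$y,z\ge0,\qquad y_u+y_v+\sum_{B\supseteq\{u,v\}}z_B\ge w(uv)\quad(uv\in E).$$

We call the vertices of auxiliary graphs *nodes*. A vertex or node is *exposed* by a matching that does not cover it. A graph is *factor-critical* if deleting any one node leaves a graph with a perfect matching. Such a graph has odd order, and a single node is factor-critical.

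**Edmonds' search** [3]. Given a matching $N$ in a graph $H$ and an exposed node $\rho$, the search finds an augmenting path from $\rho$ if there is one. Otherwise it *fails* and returns a node set $A$ and $|A|+1$ factor-critical components of $H-A$. In that case the union $T$ of $A$ and these components contains $\rho$, and $N$ contains a perfect matching of $T\setminus\{\rho\}$.

With the set union structure of Gabow and Tarjan [8], a search takes linear time. A failed search examines only edges incident on $T$, and a sequence of failed searches, each followed by deleting its set $T$, takes linear time in total (see also [7, Sections 4–5]).

**Proposition 1.** *Given a maximum cardinality matching $N$ in $H$, we can find in linear time a node set $S$ such that all components of $H-S$ are factor-critical and, if $k$ is their number, $N$ exposes exactly $k-|S|$ nodes.*

*Proof.* Start with $S=\emptyset$. Repeat the following until no node remains, always restricting $N$ to the remaining graph.

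(i) If some node is exposed, search from it, add $A$ to $S$, and delete $T$.

(ii) Otherwise, add any node to $S$ and delete it.

The matching stays maximum, because in (i) none of its edges leaves $T$, and after (ii) only one node is exposed. So every search fails.

When a component is found, all its remaining neighbors lie in $A$, so it is adjacent to no other component found then or later. Thus the components found are exactly those of $H-S$. Step (i) raises $k-|S|$ by one and lowers the number of exposed nodes by one, and step (ii) does the opposite. Since no exposed node remains at the end, the count follows. ∎

We now define the odd sets. For this purpose, $w$ may be any integral weight function. A *potential* is a function $y:V\to\mathbb Z_{\ge0}$, and the *residual* of an edge is
$$r(uv)=w(uv)-y_u-y_v.$$

**Definition 1.** Let $t\ge0$ be an integer. A *$t$-cluster* is the vertex set of a component of $(V,\{e:r(e)\ge t\})$. The multigraph $H_t$ has the $(t+1)$-clusters as its nodes. Its edges are the edges of $G$ of residual $t$ that join different nodes.

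Thus the components of $H_t$ correspond to the $t$-clusters. For large $t$, all clusters are singletons.

**Definition 2.** The potential $y$ is *critical* for $w$ if, for every $t\ge1$, all components of $H_t$ are factor-critical. A matching is *full* if, for every $t\ge1$, its edges of residual at least $t$ cover all but exactly one vertex of each $t$-cluster.

For $B\in\Omega$, let $z_B$ be the number of levels $t\ge1$ at which $B$ is a $t$-cluster. Put

$$D(w,y)=y(V)+\sum_{t\ge1}\ \sum_{t\text{-clusters }B}\frac{|B|-1}{2}.$$

**Proposition 2.** *Let $y$ be critical for $w$.*

1. *The pair $(y,z)$ is an integral feasible dual solution of value $D(w,y)$, and the sets with $z_B>0$ form a laminar family.*
2. *A matching $M$ has $w(M)=D(w,y)$ if and only if it is full, has no edge of negative residual, and covers every vertex of positive potential.*
3. *If $R$ consists of one vertex from each 1-cluster, then some full matching $L$, made of edges of positive residual, exposes exactly $R$.*

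*Proof.* (1) For $t\ge1$, each $t$-cluster is a disjoint union of an odd number of $(t+1)$-clusters. So these clusters form a laminar family and, by downward induction on $t$, have odd size. An edge $e$ lies inside a $t$-cluster whenever $1\le t\le r(e)$, so $\sum_{B\supseteq e}z_B\ge r(e)$.

(2) A cluster $B$ contains at most $(|B|-1)/2$ edges of $M$. Hence

$$w(M)=\sum_{v\text{ covered}}y_v+\sum_{e\in M}r(e)\ \le\ y(V)+\sum_{t\ge1}\bigl|\{e\in M:r(e)\ge t\}\bigr|\ \le\ D(w,y).$$

The second inequality is tight exactly when $M$ is full. The first is tight exactly when the other two conditions hold.

(3) Put $R_1=R$, and suppose that $R_t$ consists of one vertex from each $t$-cluster. In each component of $H_t$, omit the node that meets $R_t$ and match the other nodes perfectly. Let $L_t\subseteq E$ be the set of edges used. Their endpoints are distinct and lie outside $R_t$. Adding them to $R_t$ gives a set $R_{t+1}$ with one vertex from each $(t+1)$-cluster.

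Eventually $R_t=V$. So $L=\bigcup_t L_t$ is a matching whose edges of residual at least $t$ cover exactly $V\setminus R_t$. ∎

### 2.1. The algorithm

For $0\le i\le W$, put $w_i(e)=w(e)-(W-i)$ for every $e\in E$. Let $G_i$ be the graph on $V$ formed by the edges with $w_i(e)\ge1$, weighted by $w_i$. Thus $G_W=G$.

> 1. Set $y^0=0$ and $M_0=\emptyset$.
> 2. For $i=1,\dots,W$, take residuals with respect to $w_{i-1}$ and $y^{i-1}$, and do the following.
>
>    (a) Let $N$ be the set of edges of $M_{i-1}$ of residual 0. Augment $N$ to a maximum cardinality matching $N'$ of $H_0$.
>
>    (b) Let $R\subseteq V$ consist of the endpoints of the edges of $N'$ and, from each node exposed by $N'$, its vertex exposed by $M_{i-1}$. Set $M_i=N'\cup L$, with $L$ given by Proposition 2(3).
>
>    (c) Apply Proposition 1 to $H_0$ and $N'$, and let $U\subseteq V$ be the union of the nodes in $S$. Obtain $y^i$ from $y^{i-1}$ by adding 1 on $U$.
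> 3. Return $M_W$, $y^W$, and the associated $z$.

Write $D_i=D(w_i,y^i)$, and let $z^i$ be the vector associated with $w_i$ and $y^i$.

**Lemma 1.** *The algorithm is well defined. For $0\le i\le W$, the potential $y^i$ is critical for $w_i$, and $w_i(M_i)=D_i$. For $i\ge1$, the set $M_i$ is a matching in $G_i$, and $D_i-D_{i-1}=|M_i|$.*

*Proof.* For $i=0$ no residual is positive, so $y^0$ is critical and $D_0=0=w_0(M_0)$. Assume the lemma for $i-1$. Residuals $r$, clusters, and the graphs $H_t$ below refer to $w_{i-1}$ and $y^{i-1}$.

*The matching.* The matching $M_{i-1}$ satisfies the three conditions of Proposition 2(2). In particular, its edges of positive residual cover all but one vertex of each node of $H_0$, and its other edges form $N$. So $N$ is a matching of $H_0$, and each node exposed by $N$ contains exactly one vertex exposed by $M_{i-1}$. Augmenting exposes no new node, so $R$ has exactly one vertex in each node. Hence $M_i$ is a well-defined matching.

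The matching $M_i$ is full, has no edge of negative residual, and exposes only vertices that $M_{i-1}$ exposes. Proposition 2(2) gives

$$w_{i-1}(M_i)=D_{i-1}.\tag{1}$$

Its edges satisfy $w_i(e)\ge r(e)+1\ge1$, so they belong to $G_i$. It exposes one vertex for each node exposed by $N'$. Thus, if $H_0-S$ has $k$ components,

$$n-2|M_i|=k-|S|.\tag{2}$$

*The potential.* On passing to $w_i$ and $y^i$, residuals fall by one inside $U$ and rise by one inside $V\setminus U$. An edge between the two sets joins different 1-clusters, so its residual is at most 0, and this residual does not change. Such edges therefore play no part at positive levels, before or after the update. Hence, for $t\ge1$, the new graph $H'_t$ is the disjoint union

$$H'_t=(\text{the part of }H_{t+1}\text{ inside }U)\ \sqcup\ (\text{the part of }H_{t-1}\text{ outside }U).$$

Every component of $H_1,H_2,\dots$ lies wholly inside or wholly outside $U$, and the part of $H_0$ outside $U$ is $H_0-S$. So the list of components at all positive levels changes in just two ways:

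- It loses the components of $H_1$ inside $U$. Their $|S|$ clusters partition $U$.
- It gains the components of $H_0-S$. Their $k$ clusters partition $V\setminus U$.

The gained components are factor-critical, so $y^i$ is critical for $w_i$. Moreover, by (2),

$$D_i-D_{i-1}=|U|-\frac{|U|-|S|}{2}+\frac{n-|U|-k}{2}=\frac{n+|S|-k}{2}=|M_i|.$$

Together with (1), this gives $w_i(M_i)=w_{i-1}(M_i)+|M_i|=D_i$. ∎

**Theorem 1.** *The matching $M_W$ has maximum weight in $G$, and $(y^W,z^W)$ is an integral optimal dual solution. Consequently, Edmonds' system is totally dual integral.*

*Proof.* By Lemma 1 and Proposition 2(1), the two solutions are feasible and have equal value, so both are optimal. For an arbitrary integral weight function, first discard the edges of nonpositive weight, whose dual constraints follow from $y,z\ge0$. ∎

**Theorem 2.** *For weights in $\{1,\dots,W\}$, the algorithm needs $W$ maximum cardinality matching computations, on graphs with at most $n$ nodes and $m$ edges, and $O(Wm)$ further time. It therefore runs in $O(W\sqrt n\,m\log_n(n^2/m))$ time, or in $O(Wn^\omega)$ time with high probability, where $\omega$ is the matrix multiplication exponent.*

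*Proof.* In step (a), build $H_0$ in $O(m)$ time and compute any maximum cardinality matching $N^*$ of it, ignoring parallel copies of edges. To obtain $N'$, switch $N$ along those components of $N\triangle N^*$ that are augmenting paths for $N$. Step (c) takes $O(m)$ time by Proposition 1.

Step (b) uses the components of $H_1,H_2,\dots$ that have more than one node. Call them *pieces*. They are edge-disjoint, so their total size is $O(m)$. To avoid recomputing them, we store them in a forest with leaf set $V$. The children of a piece are its nodes, each of which is a single vertex or the cluster of another piece. By the two changes listed in the proof of Lemma 1, an iteration only removes and adds roots, which takes $O(m)$ time. At the end, $z_B$ is the level of the piece with cluster $B$ minus the level of its parent, taken as 0 for a root.

The construction in Proposition 2(3) visits the pieces from the top down. When a vertex first enters a set $R_t$, mark the path from its leaf up to its $t$-cluster. These paths are disjoint, and the marked child of a piece is the node to omit. Since $M_{i-1}$ is full, its edges in a piece match all nodes but one. After deleting the omitted node, at most one search therefore gives the required perfect matching. So step (b) takes $O(m)$ time.

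A maximum cardinality matching can be found in $O(\sqrt n\,m\log_n(n^2/m))$ time [9], or in $O(n^\omega)$ time with high probability [14]. In the randomized case, the procedure of Proposition 1 checks each answer. A successful search reveals an error, and we repeat the call. If all searches fail, the answer is maximum, because every matching exposes at least $k-|S|$ nodes. If a call errs with probability at most $p\le1/2$, the expected number of repetitions is at most $2pW$. By Markov's inequality, there are at most $W$ repetitions with probability at least $1-2p$. ∎

### 2.2. A consequence: The decomposition theorem

**Theorem 3.** *For weights in $\{1,\dots,W\}$, the matchings $M_i$ and the pairs $(y^i,z^i)$, $1\le i\le W$, have the following properties, where $y^0=0$ and $z^0=0$.*

1. *$M_i$ is a maximum weight matching in $G_i$, and $(y^i,z^i)$ is an optimal dual solution for $G_i$.*
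2. *$(y^i,z^i)$ is integral, and the sets with $z^i_B>0$ form a laminar family.*
3. $\displaystyle |M_i|=\sum_{v\in V}\bigl(y^i_v-y^{i-1}_v\bigr)+\sum_{B\in\Omega}\bigl(z^i_B-z^{i-1}_B\bigr)\frac{|B|-1}{2}.$
4. *A maximum weight matching in $G$ has weight $\sum_{i=1}^W|M_i|$.*

*Proof.* By Lemma 1, $M_i$ is a matching of weight $D_i$ in $G_i$. By Proposition 2(1), $(y^i,z^i)$ is integral, has laminar support and value $D_i$, and satisfies the dual constraint for $w_i$ on every edge of $G$, hence on every edge of $G_i$. This proves parts 1 and 2. Part 3 is the identity $|M_i|=D_i-D_{i-1}$, and summing it over $i$ gives part 4. ∎

## 3. Maximum weight bipartite capacitated $b$-matching

The second reduction in [11] follows from a similar count. Let $G$ be a bipartite multigraph with positive integral quotas $b(v)$ and capacities $c(e)$. A *$b$-matching* gives each edge an integer $M(e)\in[0,c(e)]$ so that $d_M(v):=\sum_{e\ni v}M(e)\le b(v)$ for all $v$. Its size is $|M|=\sum_eM(e)$, and its weight is $\sum_e w(e)M(e)$.

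We use the max-flow min-cut theorem [5] in the following form. In a bipartite graph $H$ with quotas $b'\ge0$, any $b'$-matching can be augmented to one of maximum size without lowering any degree. One further graph search finds a vertex set $S$ for which this size equals $b'(S)+c(E(H-S))$.

**Theorem 4.** *In a bipartite graph with weights in $\{1,\dots,W\}$, a maximum weight capacitated $b$-matching can be found by $W$ such unweighted computations and $O(Wm)$ further time.*

*Proof.* For every potential $y$ and every $b$-matching $M$,

$$w(M)=\sum_v y_v\,d_M(v)+\sum_e r(e)M(e)\ \le\ \sum_v y_v\,b(v)+\sum_e c(e)\max\{r(e),0\}.\tag{3}$$

Equality means that $d_M=b$ where $y>0$, that $M=c$ where $r>0$, and that $M=0$ where $r<0$. It holds for $w_0$ with $y=0$ and $M=0$.

Suppose that equality holds for $w_{i-1}$. Let $P$ be the set of edges of positive residual, and let $H$ be the graph of edges of residual 0, with quotas $b'(v)=b(v)-\sum_{e\in P,\,e\ni v}c(e)$. Augment $M$ to maximum size within $H$, leaving it unchanged elsewhere. No degree falls, so equality persists.

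Now pass to $w_i$ and add 1 to $y$ on $S$. The left side of (3) grows by $|M|$. The right side grows by

$$b(S)+\sum_{e\in P}c(e)\bigl(1-|e\cap S|\bigr)+c(E(H-S))=c(P)+b'(S)+c(E(H-S))=|M|.$$

So equality holds for $w_i$. For $i=W$, it proves that $M$ is optimal. ∎

## 4. Conclusions and open problems

For weights in $\{1,\dots,W\}$, the reduction to cardinality matching, the integral laminar dual, and the decomposition theorem follow from one induction on a matching and a vertex potential. The running times are those of [11], and any faster cardinality algorithm can be substituted in Theorem 2. Huang and Kavitha ask whether the approach extends to $b$-matching in general graphs. We have not addressed that question, and it would be interesting to know whether vertex potentials alone suffice there as well.
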